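\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\U}[1]{\mathcal{U}(#1)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Rsep}{R_{\mathrm{sep}}}
\newcommand{\bsep}{\beta_{\mathrm{sep}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharp Loss Behavior in Supervised Learning with\\ Arbitrarily Entangled States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Quantum Machine Learning (QML), entangling the training data with a reference system can lower the risk of a learned operator, but it also flattens the loss landscape.
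Mandl et al.\ proved that a maximally entangled sample on $n$ qubits reduces the loss improvement available in a Frobenius neighborhood by a factor $\cO(2^{-n/2})$ relative to a separable sample.
Intermediate entanglement and Parameterized Quantum Circuits (PQCs) were treated only numerically.
In this work, we determine this factor for every training sample.
Its optimal value has the order of the largest Schmidt coefficient, and we give it in closed form whenever that coefficient is at most $1/\sqrt{8}$.
We further obtain matching upper and lower bounds for every loss value, every radius, and every unitarily invariant norm.
At a random starting point, the factor has the order of the purity of the reduced training state, which is $2^{-n}$ for maximal entanglement.
For PQCs of polynomial size, with a random target and a random Schmidt basis, the ratio of the expected improvements is asymptotically equal to the purity.
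As a consequence, a high entanglement entropy does not imply a flat neighborhood: a sample within one bit of maximal entropy can allow an exponentially larger improvement than a sample with a tenth of its entropy.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in Quantum Machine Learning (QML) is to reproduce an unknown unitary \emph{target operator} from its action on training samples.
An optimizer adjusts a model, typically a Parameterized Quantum Circuit (PQC), to reduce a loss on these samples.
The outcome is judged by the \emph{risk}, the average loss over all inputs.
Entangling the samples with a \emph{reference system} lowers the attainable risk, and a single sample of full Schmidt rank determines the target up to a global phase~\cite{Sharma2022,Mandl2023}.

Mandl, Barzen, Bechtold, Leymann, and Stiliadou~\cite{Mandl2025} showed that this benefit has a cost during training.
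They studied the \emph{improvement}, the largest decrease of the loss within a ball around the current hypothesis.
By their main theorem, the improvement for a maximally entangled sample is at most an $\cO(2^{-n/2})$ fraction of that for a separable sample with the same loss.
The theorem is an upper bound, it compares only the two extremes of entanglement, and it concerns the Frobenius metric on the set of all unitary operators.
Their simulations indicate a similar effect for PQCs and point to the entanglement entropy as its predictor.
They name non-maximally entangled (NME) samples and other metrics as directions for future work.

In this work, we replace this bound by sharp results that hold for all samples.
We compute the optimal ratio of the improvements from the Schmidt coefficients, and we resolve its dependence on the loss, the radius, and the norm up to absolute constants.
We also show that the worst case is not the typical one: at a random starting point, the ratio for a maximally entangled sample is $\Theta(2^{-n})$.
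Finally, we prove a version of the theorem in the parameter space of a PQC, with an asymptotically exact ratio.
The relevant quantities turn out to be the largest Schmidt coefficient and the purity, and the entanglement entropy can misjudge the ratio by an exponential factor.

\Cref{sec:background} fixes the notation, and \Cref{sec:motivation} states the earlier theorem and the questions it leaves open.
Our results for the set of all unitary operators follow in \Cref{sec:analytical} and those for PQCs in \Cref{sec:pqc}.
They are interpreted in \Cref{sec:discussion} and placed in the literature in \Cref{sec:related}, before \Cref{sec:conclusion} concludes.
All proofs are in the appendices.

\section{Background}\label{sec:background}

We adopt the setting of~\cite{Mandl2025} and extend its metric to a family of metrics.
Throughout, $d=2^n$ with $n\geq1$, and all constants implied by $\cO$, $\Omega$, and $\Theta$ are absolute.

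\subsection{Entanglement in Pure Quantum States}

A training sample is a state $\ket{\alpha}\in\cH_X\otimes\cH_R$, where both factors have dimension $d$.
We write its Schmidt decomposition and its reduced state as
\begin{align}
\ket{\alpha}=\sum_{j=1}^d\sqrt{c_j}\ket{x_j}\otimes\ket{y_j},\qquad
\rho=\sum_{j=1}^d c_j\ket{x_j}\!\bra{x_j},\qquad c_1\geq\dots\geq c_d\geq0 .
\end{align}
The Schmidt rank $r$ counts the nonzero entries of $c=(c_1,\dots,c_d)^T$.
The \emph{purity} is $P=\sum_jc_j^2$, and the entanglement entropy is $E=-\sum_jc_j\ln c_j$.
The symbol $\ket{\psi}$ denotes a separable sample ($c_1=1$), and $\ket{\Phi}$ denotes a maximally entangled one ($\rho=I/d$).

\subsection{Supervised Learning of Unitary Operators}

For a target $U\in\U{d}$ and a hypothesis $V\in\U{d}$, the fidelity and the loss are
\begin{align}
F_{U,\alpha}(V)=\left|\bra{\alpha}U^\dagger V\otimes I\ket{\alpha}\right|^2=\left|\Tr(\rho U^\dagger V)\right|^2,\qquad L_{U,\alpha}(V)=1-F_{U,\alpha}(V).
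\end{align}
A random hypothesis $V$ is a \emph{1-design} if $\E[VXV^\dagger]=\Tr(X)I/d$ for all matrices $X$.
This mild condition holds for the Haar measure.
It also holds for every circuit that contains a layer of $R_X$ and $R_Z$ rotations on each qubit, if all angles are independent and uniform.
It implies, for every fixed matrix $A$,
\begin{align}\label{eq:design}
\E\left|\Tr(AV)\right|^2=\frac{\Tr(A^\dagger A)}{d},\qquad\text{and in particular}\qquad \E F_{U,\alpha}(V)=\frac{P}{d}.
\end{align}

\subsection{Metrics on States and Operators}\label{sec:metrics}

The Bures angle $\arccos|\langle a|b\rangle|$ is a metric on pure states up to phase.
For operators, let $\norm{\cdot}$ be a unitarily invariant norm with $\norm{\diag(1,0,\dots,0)}=1$.
Examples are the Schatten norms $\norm{\cdot}_q$, which include the trace norm ($q=1$), the Frobenius norm $\norm{\cdot}_F$ ($q=2$), and the operator norm ($q=\infty$).
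For $t\in\mathbb{R}^d$, we put $\norm{t}=\norm{\diag(t)}$ and denote the dual norm by $\norm{s}_*=\max_{\norm{t}\leq1}\sum_js_jt_j$.
Both vector norms are permutation invariant and monotone in the moduli of the entries, and $\norm{t}\geq\max_j|t_j|$~\cite{Bhatia1997}.

The distance up to a global phase is $d'(V,W)=\min_\varphi\norm{V-e^{i\varphi}W}$, written $d_F'$ for the Frobenius norm.
Its closed ball $B(V,R)$ consists of the operators $e^{i\varphi}VT$ with $T\in\U{d}$ and $\norm{T-I}\leq R$.
The improvement is
\begin{align}
\Lambda_\alpha(U,V,R)=L_{U,\alpha}(V)-\min_{W\in B(V,R)}L_{U,\alpha}(W).
\end{align}
For a separable sample, it depends only on $R$ and on the loss $L$ at $V$.
Indeed, the set of admissible $T$ is invariant under unitary conjugation, and two pairs of unit vectors with the same fidelity are unitarily equivalent up to phases.
We denote this value by $\Lambda_\psi(L,R)$.

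\subsection{Parameterized Quantum Circuits}

We consider PQCs of the form
\begin{align}\label{eq:pqc}
V(\vec\theta)=C_p\,e^{-i\theta_pH_p/2}\cdots C_1\,e^{-i\theta_1H_1/2}\,C_0 ,
\end{align}
with arbitrary fixed unitaries $C_j$ and Hermitian generators satisfying $\norm{H_j}_\infty\leq1$.
We assume that at least one generator is a Pauli string other than the identity.
This covers all circuits simulated in~\cite{Mandl2025}.

\section{Motivation and Problem Statement}\label{sec:motivation}

Consider the Frobenius norm and a loss $L=\sin^2\gamma$ with $\gamma\in(0,\pi/2]$.
Put $\Rsep(L)=2\sqrt{1-\sqrt{1-L}}$, and note that $\Rsep(L)\leq2\sqrt L$.
For $0<R\leq\Rsep(L)$, Lemma~2 of~\cite{Mandl2025} gives
\begin{align}\label{eq:sep}
\Lambda_\psi(L,R)=\sin^2\gamma-\sin^2(\gamma-\bsep),\qquad \bsep=\arccos(1-R^2/4)\in(0,\gamma].
\end{align}
For the same radii and every $V$ with $L_{U,\Phi}(V)=L$, Theorem~2 of~\cite{Mandl2025} states that
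\begin{align}\label{eq:old}
\frac{\Lambda_\Phi(U,V,R)}{\Lambda_\psi(L,R)}\in\cO\left(2^{-n/2}\right),
\end{align}
and its proof yields the explicit bound $8/\sqrt d$.

Both extremes are special because the loss at $V$ determines the distance to the nearest global minimum.
An NME sample weights its Schmidt vectors unequally.
Two hypotheses with the same loss can then behave very differently, depending on whether their errors affect vectors of large or of small weight.
This raises three questions.
Which function of the Schmidt coefficients replaces $2^{-n/2}$ in \Cref{eq:old}?
How does the answer change with the starting point and with the metric?
Does a separation of this kind provably hold in the parameter space of a PQC?

\section{Optimizing over Unitary Operators}\label{sec:analytical}

In this section, every unitary operator is an admissible hypothesis.
\Cref{tab:summary} gives an overview of the resulting ratios.

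\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Setting & Sample $\ket{\Phi}$ & Arbitrary sample & Result\\
\hline
Worst case, earlier bound & $\leq 8/\sqrt d$ & not covered & \cite{Mandl2025}\\
Worst case & $=\sqrt{8/d}-2/d$ \ ($n\geq3$) & $\Theta(\sqrt{c_1})$, exact if $c_1\leq\frac18$ & \Cref{thm:ratio}\\
Random starting point & $\Theta(1/d)$ & $\Theta(P)$ & \Cref{thm:typical}\\
PQC, in expectation & $(1+o(1))/d$ & $(1+o(1))P$ & \Cref{thm:pqc}\\
\hline
\end{tabular}
\caption{Improvement relative to a separable sample. The first three rows use the Frobenius metric. \Cref{thm:profile} additionally covers each fixed loss, radius, and unitarily invariant norm.}
\label{tab:summary}
\end{table}

\subsection{Distance to a Global Minimum}

We begin with the radius at which the loss can be removed completely.

\begin{theorem}\label{thm:distance}
Let $\ket{\alpha}$ have Schmidt rank $r$, and let $A=(\bra{x_i}U^\dagger V\ket{x_j})_{i,j=1}^r$. Then
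\begin{align}
\min_{W:\,L_{U,\alpha}(W)=0}d_F'(V,W)=\sqrt{2\left(r-|\Tr A|\right)+2\left(r-\norm{A}_1\right)} .
\end{align}
If $V$ is a 1-design, this distance lies in $[\sqrt r,2\sqrt r]$ with probability at least $1-4/(rd)$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:distance}.

The cases $r=1$ and $r=d$ recover the two distance formulas of~\cite{Mandl2025}.
The distance depends only on the support of $\rho$, so its typical size is set by the Schmidt rank.
The improvement, in contrast, depends on the values of the coefficients.

\subsection{Improvement in Local Neighborhood}

The best fidelity in a Frobenius ball is computed in~\cite{Mandl2025} for $\ket{\psi}$ and bounded from above for $\ket{\Phi}$.
For every sample, it is given exactly by an optimization over two real numbers.

\begin{lemma}\label{le:exact}
For the Frobenius norm, all $\ket{\alpha}$, $U$, $V$, and all $R>0$,
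\begin{align}
\max_{W\in B(V,R)}\sqrt{F_{U,\alpha}(W)}=\max_{\varphi\in\mathbb{R}}\;\min_{\lambda\geq0}\left(\norm{e^{i\varphi}\rho U^\dagger V+\lambda I}_1-\lambda\left(d-\frac{R^2}{2}\right)\right).
\end{align}
\end{lemma}
\noindent The proof is in Appendix~\ref{app:frobenius}.

This formula evaluates one hypothesis at a time.
To compare samples as in \Cref{eq:old}, we define, for the Frobenius norm,
\begin{align}
\Gamma(\alpha)=\sup\left\{\frac{\Lambda_\alpha(U,V,R)}{\Lambda_\psi(L,R)}\;:\;V\in\U{d},\ L=L_{U,\alpha}(V)>0,\ 0<R\leq\Rsep(L)\right\}.
\end{align}
Thus, $\Gamma(\alpha)$ is the smallest bound with which the theorem of~\cite{Mandl2025} holds for the sample $\ket{\alpha}$.

\begin{theorem}\label{thm:ratio}
For any sample $\ket{\alpha}$, define $k>0$ by
\begin{align}
k^2=\max\left\{c_1+c_2,\ 2\lambda_{\max}\!\left(\diag(c)-cc^T\right)\right\},
\end{align}
where $\lambda_{\max}$ is the largest eigenvalue. Then $c_1\leq k^2\leq\min\{1,2c_1\}$.
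If $k\leq1/2$, and in particular if $c_1\leq1/8$, then
\begin{align}
\Gamma(\alpha)=k(2-k).
\end{align}
Otherwise, $3/4<k(2-k)\leq\Gamma(\alpha)\leq1$. Consequently, $\sqrt{c_1}\leq\Gamma(\alpha)\leq\sqrt{8c_1}$ for every sample.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:frobenius}.

A sample with $r\geq8$ equal nonzero coefficients has $\Gamma(\alpha)=\sqrt{8/r}-2/r$.
For $r=d$, this is the optimal form of \Cref{eq:old}.
More generally, the ratio is exponentially small uniformly in $V$ and $R$ if and only if the largest Schmidt coefficient is exponentially small.

The supremum in \Cref{thm:ratio} hides the dependence on the loss and the radius.
We now fix both, allow any unitarily invariant norm, and consider
\begin{align}
\Lambda^{\max}_\alpha(L,R)=\sup\left\{\Lambda_\alpha(U,V,R)\;:\;L_{U,\alpha}(V)=L\right\}.
\end{align}
This quantity is governed by two functions of the Schmidt coefficients:
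\begin{align}
g(L,R)&=\max\Big\{\sum_jc_js_jt_j\;:\;0\leq t_j\leq s_j\leq1,\ \sum_jc_js_j^2\leq L,\ \norm{t}\leq R\Big\},\label{eq:g}\\
\kappa(L)&=\frac{1}{\sqrt L}\max\Big\{\norm{(c_js_j)_j}_*\;:\;0\leq s_j\leq1,\ \sum_jc_js_j^2\leq L\Big\}.\label{eq:kappa}
\end{align}
Informally, $s_j$ is the error of the hypothesis on $\ket{x_j}$, and $t_j$ is the part of it that the optimizer removes.

\begin{theorem}\label{thm:profile}
Let $\ket{\alpha}$ be any sample, let $\norm{\cdot}$ be any norm as in \Cref{sec:metrics}, and let $L\in(0,1]$.
\begin{enumerate}
\item[(i)] For every $R>0$ and $g=g(L,R)$,
\begin{align}
\tfrac{1}{16}\,g\left(2\sqrt{1-L}+g\right)\leq\Lambda^{\max}_\alpha(L,R)\leq36\,g\left(2\sqrt{1-L}+g\right).
\end{align}
\item[(ii)] For $0<R\leq2\sqrt L$ and $\kappa=\kappa(L)$,
\begin{align}
\frac{\Lambda^{\max}_\alpha(L,R)}{\Lambda_\psi(L,R)}\in\Theta\left(\kappa\,\frac{\sqrt{1-L}+\kappa R}{\sqrt{1-L}+R}\right).
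\end{align}
\item[(iii)] It holds that $\norm{c}_*\leq\kappa(L)\leq\min\{1,\norm{c}_*/\sqrt L\}$. For the Frobenius norm, with $x_+=\max\{x,0\}$,
\begin{align}\label{eq:kappaF}
\kappa(L)^2=\frac1L\sum_{j=1}^dc_j\min\Big\{c_j,\Big(L-\sum_{i<j}c_i\Big)_+\Big\}.
\end{align}
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:norms}.

\Cref{eq:kappaF} is the weighted mean of the largest $c_j$ up to a total weight of $L$.
It equals $c_1$ for $L\leq c_1$ and decreases to the purity at $L=1$.
Statement (ii) shows two regimes.
The ratio has order $\kappa$ if the fidelity $1-L$ is at least $R^2$, and it has order $\kappa^2$ if the fidelity is at most $\kappa^2R^2$.

\subsection{Random Starting Points}

So far, the lower bounds refer to the most favorable hypothesis with a given loss.
At low fidelity, they hold for every hypothesis, and random initialization leads to this regime.

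\begin{theorem}\label{thm:typical}
Let $\ket{\alpha}$ be any sample and $U$ any target.
\begin{enumerate}
\item[(i)] For any norm as in \Cref{sec:metrics} and any $R>0$, let $K=g(1,R)$. Then $\min\{R,1\}\norm{c}_*\leq K\leq R\norm{c}_*$, and every $V$ with $F_{U,\alpha}(V)\leq K^2/16$ satisfies
\begin{align}
K^2/16\leq\Lambda_\alpha(U,V,R)\leq5K^2.
\end{align}
\item[(ii)] For the Frobenius norm, let $0<R\leq2$, let $\ket{\psi}$ be separable, and let $V$ be a 1-design. With probability at least $1-128/(dR^2)$,
\begin{align}
\frac{P}{80}\leq\frac{\Lambda_\alpha(U,V,R)}{\Lambda_\psi(U,V,R)}\leq320\,P .
\end{align}
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:norms}.

Statement (ii) compares both samples at the same hypothesis and does not assume equal losses.
For $\ket{\Phi}$ and a constant radius, the ratio is $\Theta(2^{-n})$ except with exponentially small probability, which doubles the exponent in \Cref{eq:old}.
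For this particular sample, the upper bound can also be extracted from Lemma~2 of~\cite{Mandl2025} together with \Cref{eq:design}.
That lemma gives neither the lower bound nor any statement on NME samples.

\section{Evaluation of PQCs}\label{sec:pqc}

The simulations in~\cite{Mandl2025} measure the improvement in a Euclidean ball of parameters,
\begin{align}
\Lambda^{\mathrm{PQC}}_\alpha=L_{U,\alpha}(V(\vec\theta_0))-\min_{\norm{\vec\theta-\vec\theta_0}_2\leq R}L_{U,\alpha}(V(\vec\theta)).
\end{align}
Results on Frobenius balls of constant radius do not control this quantity, because a constant change of one Pauli rotation angle moves $V(\vec\theta)$ by a Frobenius distance of order $\sqrt d$.
Nor can there be a separation for all targets: if the ball contains the target, the entire loss can be removed for every sample.
We therefore average over the target.

Let $G$ be a $d\times d$ matrix of independent standard complex Gaussian entries, with $\E|G_{ij}|^2=1$.
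For a density operator $\omega$, define
\begin{align}
w(\omega)=\E\max_{\norm{\vec\theta-\vec\theta_0}_2\leq R}\left|\Tr\left(G\,V(\vec\theta)\sqrt\omega\right)\right|^2-1 .
\end{align}
We say that a sample has a \emph{random Schmidt basis} if it is replaced by $(Q\otimes I)\ket{\alpha}$, where $Q$ is Haar random and independent of the target.
This leaves the coefficients unchanged and has no effect on the loss for $\ket{\Phi}$.

\begin{theorem}\label{thm:pqc}
Fix a PQC as in \Cref{eq:pqc}, a starting point $\vec\theta_0$, and a radius $R>0$, and let $U$ be Haar random.
Suppose that $m=p\ln(pd(2+R))\leq d$, and put $\eta=m^{5/4}d^{-1/4}$.
\begin{enumerate}
\item[(i)] For every fixed sample, $\E\Lambda^{\mathrm{PQC}}_\alpha=\frac Pd\left(w(\rho^2/P)+\cO(\eta)\right)$.
\item[(ii)] For every sample with a random Schmidt basis, $\E\Lambda^{\mathrm{PQC}}_\alpha=\frac Pd\left(w(I/d)+\cO(\eta)\right)$.
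\item[(iii)] It holds that $w(I/d)\geq\min\{R,\pi\}/(2\pi)$. Hence, if $\ket{\alpha}$ and $\ket{\psi}$ have random Schmidt bases and $\eta/\min\{R,1\}$ is below a sufficiently small absolute constant, then
\begin{align}\label{eq:pqcratio}
\frac{\E\Lambda^{\mathrm{PQC}}_\alpha}{\E\Lambda^{\mathrm{PQC}}_\psi}=P\left(1+\cO\left(\frac{\eta}{\min\{R,1\}}\right)\right).
\end{align}
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:pqc}.

In (ii), the circuit enters the leading term only through $w(I/d)$, and the sample enters only through $P$.
This is why the ratio does not depend on the ansatz.
The relative error in \Cref{eq:pqcratio} is exponentially small whenever $p$, $R$, and $1/R$ are polynomially bounded in $n$.
For constant $R$, it tends to zero even for $p\leq d^{1/5-\varepsilon}$ with fixed $\varepsilon>0$.

\section{Discussion}\label{sec:discussion}

The results assign separate roles to three properties of a sample.
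The Schmidt rank sets the typical distance to a global minimum, the largest Schmidt coefficient sets the worst-case ratio of improvements, and the purity sets the ratio at initialization.

\subsection{NME States}

The three-qubit experiments of~\cite{Mandl2025} suggest the entanglement entropy as a predictor of the improvement.
One direction of this prediction holds for all $n$.
Jensen's inequality gives $c_1\geq P\geq e^{-E}$, so an entropy of $\cO(\log n)$ guarantees at least inverse-polynomial ratios in \Cref{thm:ratio,thm:typical,thm:pqc}.

The other direction fails.
Consider a sample with reduced state
\begin{align}\label{eq:spike}
\rho=\frac1n\ket{x_1}\!\bra{x_1}+\left(1-\frac1n\right)\frac Id .
\end{align}
By concavity, $E\geq(n-1)\ln2$, which is within one bit of the maximum.
Nevertheless, $c_1\geq1/n$, so $\Gamma\geq n^{-1/2}$ and $P\geq n^{-2}$.
A sample with $2^{\lceil n/10\rceil}$ equal nonzero coefficients has about a tenth of this entropy, yet $\Gamma\leq\sqrt8\cdot2^{-n/20}$ and $P\leq2^{-n/10}$.
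The entropy thus ranks these two samples in the wrong order, by an exponential margin.

The example also shows a limit of warm starts with NME samples.
For \Cref{eq:spike} and the Frobenius norm, $g(1,R)\leq1/n+R/\sqrt d$.
By \Cref{thm:typical}, a fidelity gain of order $n^{-2}$ is available within a constant distance of a typical starting point, while a constant gain still requires a distance of order $\sqrt d$.

\subsection{Choice of the Metric}

For the Schatten $q$-norm with $q<\infty$, one has $\norm{c}_*=\exp(-E_{q'}/q)$, where $E_{q'}$ is the R\'enyi entropy of $c$ of order $q'=q/(q-1)$.
By \Cref{thm:profile}, this is the order of the ratio whenever $L$ is bounded away from $0$ and $1$.
Each of these metrics therefore selects its own entropy: the min-entropy for the trace norm and the collision entropy for the Frobenius norm.
For $\ket{\Phi}$, the ratio has order $2^{-n/q}$.
For the operator norm, $\kappa=1$ for all samples, and the separation disappears.

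\subsection{Limitations}

The closed form in \Cref{thm:ratio} requires $k\leq1/2$.
For the remaining samples, we determine $\Gamma$ only within a factor of $4/3$.
\Cref{thm:pqc} concerns Haar-random targets, whereas the simulations of~\cite{Mandl2025} draw the target from the PQC itself.
For Haar-random targets, separable samples already suffer from barren plateaus~\cite{Holmes2021}, and our theorem isolates the additional factor caused by entanglement.
Like~\cite{Mandl2025}, we treat a single training sample.

\section{Related Work}\label{sec:related}

The closest work is that of Mandl et al.~\cite{Mandl2025}, from which we take the problem, the notion of improvement, and \Cref{eq:sep}.
Our construction for the lower bound in \Cref{thm:profile} applies their two-dimensional rotation to many planes at once.
We are not aware of an earlier extension of their theorem to NME samples, to other norms, or to PQCs.

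Other works on entangled data focus on the risk.
Sharma et al.~\cite{Sharma2022} bound it through the Schmidt rank, and Wang et al.~\cite{Wang2024} account for a limited number of measurements.
Favre et al.~\cite{Favre2026} find that the purity of mixed inputs limits out-of-distribution generalization.
Regarding trainability, Thanasilp et al.~\cite{Thanasilp2023} and Leone et al.~\cite{Leone2024} relate loss concentration to entanglement within the input register.
Holmes et al.~\cite{Holmes2021} bound gradient variances for random targets, while we evaluate the optimum over a whole ball.
In quantum control, Dominy et al.~\cite{Dominy2014} classify the critical points of weighted fidelities on the unitary group and show that there are no local traps.

Several of our techniques have established origins.
\Cref{le:exact} is an instance of hidden convexity on matrix groups~\cite{Gaubert2016,Ramachandran2025}.
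Bounding the Bures angle by a variance is the idea behind the Mandelstam--Tamm speed limit and its geometric form~\cite{Anandan1990}.
Gaussian and Wishart process limits for random quantum models were derived in~\cite{GarciaMartin2023,Anschuetz2024}.
To control the maximum of such a process, we combine Stein's method for Laplacian eigenfunctions and Haar matrices~\cite{Meckes2009,ChatterjeeMeckes2008} with the smooth-maximum interpolation of~\cite{Chatterjee2005,CCK2013}.

\section{Conclusion}\label{sec:conclusion}

The reduction of the local loss improvement by entanglement was previously established as an upper bound for maximally entangled samples in one metric.
We determined it for all samples and all unitarily invariant norms up to absolute constants, and exactly for the worst-case Frobenius ratio when $c_1\leq1/8$.
At random starting points, and for PQCs with random targets and Schmidt bases, the reduction is given by the purity.
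This makes the purity a more reliable criterion than the entanglement entropy for selecting samples for the early phase of training.
It remains open whether \Cref{eq:pqcratio} extends to targets generated by a deep PQC, and how the ratios behave for training sets with several samples.

\appendix

\section{Distance to Zero-Loss Operators}\label{app:distance}

\begin{proof}[Proof of \Cref{thm:distance}]
We have $|\sum_jc_j\bra{x_j}U^\dagger W\ket{x_j}|=1$ if and only if the diagonal entries with $j\leq r$ all equal the same number of modulus one.
In the Schmidt basis, the zero-loss operators are therefore those with $U^\dagger W=e^{i\varphi}(I_r\oplus W')$ for some $W'\in\U{d-r}$.
Write
\[
U^\dagger V=\begin{pmatrix}A&B\\C&D\end{pmatrix}.
\]
Then $|\Tr(W^\dagger V)|=|\Tr A+\Tr(W'^\dagger D)|$.
The second summand has modulus at most $\norm{D}_1$, and it attains this modulus with any prescribed phase.
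Hence, the maximum over $W'$ is $|\Tr A|+\norm{D}_1$.

Unitarity gives $A^\dagger A=I-C^\dagger C$ and $DD^\dagger=I-CC^\dagger$.
The singular values of $A$ and $D$ that differ from one thus coincide, including multiplicities, and $\norm{D}_1=\norm{A}_1+d-2r$.
Inserting this into $d_F'(V,W)^2=2d-2|\Tr(W^\dagger V)|$ proves the formula.

The squared distance is at most $4r$.
Since $\norm{A}_1\leq r$, it is at least $r$ whenever $|\Tr A|\leq r/2$.
By \Cref{eq:design}, $\E|\Tr A|^2=r/d$, so Markov's inequality bounds the probability of $|\Tr A|>r/2$ by $4/(rd)$.
\end{proof}

\section{Loss Improvement}

\subsection{Frobenius Norm}\label{app:frobenius}

\begin{proof}[Proof of \Cref{le:exact}]
Put $b=d-R^2/2$.
For unitary $T$, the condition $\norm{T-I}_F\leq R$ is equivalent to $\re\Tr T\geq b$.
Fix $\varphi$, and let $M=e^{i\varphi}\rho U^\dagger V$.
Since $|z|=\max_\varphi\re(e^{i\varphi}z)$, it suffices to show that the maximum of $\re\Tr(MT)$ over these $T$ equals $\min_{\lambda\geq0}h(\lambda)$, where
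\begin{align}\label{eq:h}
h(\lambda)=\norm{M+\lambda I}_1-\lambda b=\max_{T\in\U{d}}\left(\re\Tr(MT)+\lambda(\re\Tr T-b)\right).
\end{align}
Every $h(\lambda)$ with $\lambda\geq0$ is an upper bound for the constrained maximum.
The choice $T=I$ shows that $h(\lambda)\to\infty$ as $\lambda\to\infty$, so $h$ has a minimizer $\lambda_0\geq0$.

Let $M+\lambda_0I=X\Sigma Y^\dagger$ be a singular value decomposition, and let $\ell$ be its rank.
The maximizers in \Cref{eq:h} at $\lambda_0$ form the connected set $\mathcal{T}=\{Y(I_\ell\oplus T')X^\dagger:T'\in\U{d-\ell}\}$.
For a maximum of a compact family of affine functions, the right and left derivatives are the largest and smallest slopes among the maximizers (Danskin's theorem).
Minimality of $\lambda_0$ thus gives $\max_{\mathcal T}\re\Tr T\geq b$ and, if $\lambda_0>0$, also $\min_{\mathcal T}\re\Tr T\leq b$.
By connectedness, some $T\in\mathcal T$ satisfies $\re\Tr T\geq b$ and $\lambda_0(\re\Tr T-b)=0$.
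This $T$ is admissible, and $\re\Tr(MT)=h(\lambda_0)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:ratio}]
We first identify $k^2/2$ as a maximal variance.
For Hermitian $H$, let $\Var(H)=\Tr(\rho H^2)-\Tr(\rho H)^2$, and let $h$ be the diagonal of $H$ in the Schmidt basis. Then
\begin{align}
\Var(H)&=h^T\left(\diag(c)-cc^T\right)h+\sum_{i<j}(c_i+c_j)|H_{ij}|^2,\\
\norm{H}_F^2&=h^Th+2\sum_{i<j}|H_{ij}|^2 .
\end{align}
It follows that
\begin{align}\label{eq:var}
\max_{\norm{H}_F=1}\Var(H)=k^2/2 .
\end{align}
The bounds $c_1\leq k^2\leq2c_1$ follow from the definition of $k$.
Moreover, $\Var(H)\leq(\lambda_{\max}(H)-\lambda_{\min}(H))^2/4\leq\norm{H}_F^2/2$, so $k\leq1$.

\emph{Lower bound:}
Let $H$ attain the maximum in \Cref{eq:var}.
A Taylor expansion gives
\[
L_{U,\alpha}(Ue^{i\varepsilon H})=k^2\varepsilon^2/2+\cO(|\varepsilon|^3).
\]
Take $V=Ue^{i\varepsilon H}$ with $\varepsilon\downarrow0$, let $L$ be its loss, and choose $R=\Rsep(L)=k\varepsilon+o(\varepsilon)$.
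Then $\Lambda_\psi(L,R)=L$ by \Cref{eq:sep}.
The operator $W=Ue^{i(\varepsilon-R)H}$ satisfies $\norm{V-W}_F\leq R\norm{H}_F=R$, and its loss is $(1-k)^2L+o(\varepsilon^2)$.
Therefore, $\Gamma(\alpha)\geq1-(1-k)^2=k(2-k)$.

\emph{Upper bound:}
Let $V$ have loss $L=\sin^2\gamma>0$, let $0<R\leq\Rsep(L)$, and let $W=VT$ with $\norm{T-I}_F\leq R$.
The Bures angle between the outputs of $V$ and $W$ is $\beta=\arccos|\Tr(\rho T)|$.
By the triangle inequality, any bound $\beta\leq\beta'$ with $\beta'\leq\gamma$ implies
\begin{align}\label{eq:triangle}
L_{U,\alpha}(V)-L_{U,\alpha}(W)\leq\sin^2\gamma-\sin^2(\gamma-\beta').
\end{align}

Let $\ket{e_j}$ be an orthonormal eigenbasis of $T$.
The unit vector $\ket{\chi}=\sum_j\bra{e_j}\rho\ket{e_j}^{1/2}\ket{e_j}$ satisfies $\bra{\chi}T\ket{\chi}=\Tr(\rho T)$.
We apply \Cref{thm:distance} to the separable sample $\ket{\chi}$, the target $I$, and the hypothesis $T$.
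This gives $R^2\geq d_F'(T,I)^2\geq4(1-\cos\beta)$, that is, $\beta\leq\bsep$.
\Cref{eq:triangle,eq:sep} now show that $\Gamma(\alpha)\leq1$ for every sample.

Next, assume $k\leq1/2$.
Since $T$ is normal, $T-I=H_1+iH_2$ with commuting Hermitian $H_1,H_2$, and $\norm{H_1}_F^2+\norm{H_2}_F^2\leq R^2$.
By \Cref{eq:var},
\begin{align}
\sin^2\beta=\Tr\left(\rho(T-I)^\dagger(T-I)\right)-|\Tr(\rho(T-I))|^2=\Var(H_1)+\Var(H_2)\leq\frac{k^2R^2}{2}.
\end{align}
We have $R^2=8\sin^2(\bsep/2)$.
The concavity of the sine and $2k\leq1$ therefore give
\[
\sin\beta\leq2k\sin(\bsep/2)\leq\sin(k\bsep),
\]
so \Cref{eq:triangle} holds with $\beta'=k\bsep$.
With $f(u)=\sin(2\gamma-2u\bsep)$, this reads
\begin{align}
\frac{\Lambda_\alpha(U,V,R)}{\Lambda_\psi(L,R)}\leq\frac{\int_0^kf(u)\,du}{\int_0^1f(u)\,du}.
\end{align}
The function $f$ is concave and nonnegative on $[0,1]$, so $f(u)/(1-u)$ is nondecreasing on $[0,1)$.
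Its average with weight $1-u$ over $[0,k]$ is thus at most its average with the same weight over $[0,1]$.
Hence, the quotient is at most $\int_0^k(1-u)\,du\big/\int_0^1(1-u)\,du=k(2-k)$.

In both cases, $k\leq\Gamma(\alpha)\leq2k$, which gives the last claim of the theorem.
\end{proof}

\subsection{Unitarily Invariant Norms}\label{app:norms}

We denote singular values in decreasing order by $\sigma_j$.
We use the standard inequalities $\sigma_j(XY)\leq\norm{X}_\infty\sigma_j(Y)$ and
\begin{align}\label{eq:horn}
|\Tr(XYZ)|\leq\sum_j\sigma_j(X)\sigma_j(Y)\sigma_j(Z),
\end{align}
the latter being a consequence of Horn's majorization for products~\cite{Bhatia1997}.
The main step toward \Cref{thm:profile} concerns the square root of the fidelity.

\begin{lemma}\label{le:amplitude}
Let $a=\sqrt{1-L}$, and let $\delta$ be the supremum of $\sqrt{F_{U,\alpha}(W)}-a$ over all $V$ with loss $L$ and all $W\in B(V,R)$.
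Then $g(L,R)/4\leq\delta\leq6\,g(L,R)$.
\end{lemma}

\begin{proof}
By unitary invariance, we may assume $U=I$. We abbreviate $g=g(L,R)$.

\emph{Upper bound:}
Consider such a pair $V,W$ with $b=\sqrt{F_{U,\alpha}(W)}\geq a$.
We choose the global phases of both operators so that $\Tr(\rho W)=b$ and $\norm{V-W}\leq R$.
Put $D=V-W$ and $B=(W-I)\sqrt\rho$.
Every unitary $X$ satisfies $\norm{(X-I)\sqrt\rho}_F^2=2-2\re\Tr(\rho X)$. Therefore,
\begin{align}
b-a\leq b-\re\Tr(\rho V)&=\tfrac12\norm{B+D\sqrt\rho}_F^2-\tfrac12\norm{B}_F^2\\
&=\re\Tr(B^\dagger D\sqrt\rho)+\tfrac12\Tr(D^\dagger D\rho).\label{eq:expand}
\end{align}
Since $\norm{W-I}_\infty\leq2$, we can write $\sigma_j(B)=2\sqrt{c_j}\,u_j$ with $u_j\in[0,1]$.
These numbers satisfy
\[
\sum_jc_ju_j^2=\frac{\norm{B}_F^2}{4}=\frac{1-b}{2}\leq\frac{1-a}{2}\leq\frac L2 .
\]
Put $t_j=\sigma_j(D)/2\in[0,1]$, so that $\norm{t}\leq R$.
Applying \Cref{eq:horn} to \Cref{eq:expand} gives
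\begin{align}
b-a\leq4\sum_jc_ju_jt_j+2\sum_jc_jt_j^2 .
\end{align}
If $\sum_jc_jt_j^2\leq L/2$, then $s_j=\max\{u_j,t_j\}$ and $t_j$ are feasible in \Cref{eq:g}, and $b-a\leq6g$.
Otherwise, we scale $t$ down to a vector $t'$ with $\sum_jc_jt_j'^2=L/2$.
The pair $(t',t')$ is feasible, so $g\geq L/2$ and $b-a\leq1-a\leq L\leq2g$.

\emph{Lower bound:}
Let $(s,t)$ be optimal in \Cref{eq:g}.
For $j=1,\dots,d/2$, put $\bar c_j=c_{2j-1}+c_{2j}$, and define $\bar s_j,\bar t_j\geq0$ by
\begin{align}
\bar c_j\bar s_j^2=c_{2j-1}s_{2j-1}^2+c_{2j}s_{2j}^2,\qquad
\bar c_j\bar t_j^{\,2}=c_{2j-1}t_{2j-1}^2+c_{2j}t_{2j}^2,
\end{align}
with $\bar s_j=\bar t_j=0$ if $\bar c_j=0$.
Then $\bar t_j\leq\bar s_j\leq1$ and $\sum_j\bar c_j\bar s_j^2\leq L$.
The Cauchy--Schwarz inequality gives $\sum_j\bar c_j\bar s_j\bar t_j\geq g$.
Since $\bar t_j\leq t_{2j-1}+t_{2j}$, the vector $(\bar t_1,\bar t_1,\bar t_2,\bar t_2,\dots)$ is bounded entrywise by the sum of $t$ and a permutation of $t$.
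Its norm is therefore at most $2R$.

The angles $\phi_j=2\arcsin(\bar s_j/2)\leq\pi/3$ satisfy $\sum_j\bar c_j\cos\phi_j\geq1-L/2\geq a$.
We increase them continuously toward $\pi/2$ until $\sum_j\bar c_j\cos\phi_j=a$.
Afterwards, we still have $\sin(\phi_j/2)\geq\bar s_j/2$.
Put $\tau_j=2\arcsin(\bar t_j/4)\leq\phi_j$.
On the span of $\ket{x_{2j-1}}$ and $\ket{x_{2j}}$, let $V$ be the real rotation by $\phi_j$, and let $W$ be the real rotation by $\phi_j-\tau_j$.

Then $\Tr(\rho V)=a$, so $V$ has loss $L$.
The singular values of $V-W$ are $2\sin(\tau_j/2)=\bar t_j/2$, each taken twice, so $\norm{V-W}\leq R$.
Finally, $\phi_j/2\leq\phi_j-\tau_j/2\leq\pi/2$ yields
\[
\Tr(\rho W)-a=\sum_j2\bar c_j\sin\left(\frac{\tau_j}2\right)\sin\left(\phi_j-\frac{\tau_j}2\right)\geq\frac14\sum_j\bar c_j\bar t_j\bar s_j\geq\frac g4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{thm:profile}]
With the notation of \Cref{le:amplitude}, $\Lambda_\alpha^{\max}(L,R)=\delta(2a+\delta)$. This proves (i).

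We turn to (iii).
The choice $s_j=\sqrt L$ gives $\kappa\geq\norm{c}_*$, and monotonicity of the dual norm gives $\kappa\leq\norm{c}_*/\sqrt L$.
Every feasible $s$ satisfies $\norm{(c_js_j)_j}_*\leq\sum_jc_js_j\leq\sqrt L$, so $\kappa\leq1$.
For the Frobenius norm, the substitution $y_j=c_js_j^2$ turns $L\kappa^2$ into the maximum of $\sum_jc_jy_j$ subject to $0\leq y_j\leq c_j$ and $\sum_jy_j\leq L$.
This maximum is attained by filling the $y_j$ in the order of decreasing $c_j$, which gives \Cref{eq:kappaF}.

For (ii), we first show that
\begin{align}\label{eq:gkappa}
\tfrac14R\sqrt L\,\kappa\leq g(L,R)\leq R\sqrt L\,\kappa .
\end{align}
The upper bound follows from the definition of the dual norm.
For the lower bound, let $s$ be optimal in \Cref{eq:kappa}.
Choose $t\geq0$ with $\norm{t}=R/2$ and $\sum_jc_js_jt_j=R\sqrt L\,\kappa/2$.
Then $t_j\leq R/2\leq\sqrt L$, and hence $\sum_jc_jt_j^2\leq L$.
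The numbers $\max\{s_j,t_j\}/\sqrt2$ and $t_j/\sqrt2$ are thus feasible in \Cref{eq:g}, which proves \Cref{eq:gkappa}.

Since $1-\sqrt L\leq a$ and $\kappa R\leq2$, we have $a+\kappa R\sqrt L\leq a+\kappa R\leq3(a+\kappa R\sqrt L)$.
Together with (i) and \Cref{eq:gkappa}, this gives
\begin{align}
\Lambda_\alpha^{\max}(L,R)\in\Theta\left(R\sqrt L\,\kappa\,(a+\kappa R)\right).
\end{align}
A separable sample has $\norm{c}_*=1$ and thus $\kappa=1$.
Dividing the estimates for $\ket{\alpha}$ and $\ket{\psi}$ proves (ii).
\end{proof}

\begin{proof}[Proof of \Cref{thm:typical}]
For $L=1$, the choice $s_j=1$ is optimal in \Cref{eq:g}. Thus,
\begin{align}\label{eq:K}
K=\max\Big\{\sum_jc_jt_j\;:\;t\in[0,1]^d,\ \norm{t}\leq R\Big\}.
\end{align}
The stated bounds on $K$ follow because $\norm{t}\leq1$ implies $|t_j|\leq1$.
If $\norm{W-V}\leq R$, then $t_j=\sigma_j(W-V)/2$ is feasible in \Cref{eq:K}, and \Cref{eq:horn} gives $|\Tr(\rho U^\dagger(W-V))|\leq2K$.
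For $\sqrt{F_{U,\alpha}(V)}\leq K/4$, the improvement is therefore at most $2K(K/2+2K)=5K^2$.

For the lower bound, let $t$ be optimal in \Cref{eq:K}, and put
\[
M=\rho U^\dagger V,\qquad X=V^\dagger U\sum_jt_j\ket{x_j}\!\bra{x_j}.
\]
Then $\Tr(MX)=K$, $\norm{X}_\infty\leq1$, and $\norm{X}\leq R$.
The Hermitian matrices $(X+X^\dagger)/2$ and $(X-X^\dagger)/(2i)$ obey the same two norm bounds.
One of them, say $H$, satisfies $|\Tr(MH)|\geq K/2$.
Consider the unitaries
\begin{align}
T_\pm=\sqrt{I-H^2/2}\pm iH/\sqrt2 .
\end{align}
An eigenvalue $h$ of $H$ corresponds to an eigenvalue of the normal matrix $T_\pm-I$ with squared modulus $2-2\sqrt{1-h^2/2}\leq h^2$.
Hence, $\norm{T_\pm-I}\leq\norm{H}\leq R$.
Moreover, $\Tr(MT_+)-\Tr(MT_-)=i\sqrt2\Tr(MH)$, so one of these two traces has modulus at least $K/(2\sqrt2)$.
The ball thus contains an operator $VT_\pm$ with fidelity at least $K^2/8$, and the improvement is at least $K^2/16$.

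For (ii), denote the values of $K$ for the two samples by $K_\alpha$ and $K_\psi$.
For the Frobenius norm and $R\leq2$, we have
\[
K_\psi=\min\{R,1\}\geq R/2,\qquad \sqrt P\,K_\psi\leq K_\alpha\leq2\sqrt P\,K_\psi .
\]
By \Cref{eq:design} and Markov's inequality, the assumption of (i) fails for $\ket{\alpha}$ with probability at most $16P/(dK_\alpha^2)\leq64/(dR^2)$.
The same bound holds for $\ket{\psi}$.
Outside of these two events, the ratio lies between $K_\alpha^2/(80K_\psi^2)$ and $80K_\alpha^2/K_\psi^2$, as claimed.
\end{proof}

\section{Improvement for PQCs}\label{app:pqc}

We use the following concentration inequality~\cite[Corollary~17]{Meckes2013}.
If $Y\in\U{d}$ is Haar random and $f:\U{d}\to\mathbb{R}$ is $\ell$-Lipschitz for the Frobenius norm, then $\mathbb{P}[f(Y)\geq\E f(Y)+t]\leq e^{-dt^2/(12\ell^2)}$ for all $t>0$.
For $N$ such functions with mean zero, a union bound and integration of the tail give
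\begin{align}\label{eq:max}
\E\max_{i\leq N}f_i(Y)^2\in\cO\left(\ell^2\ln(2N)/d\right).
\end{align}

\begin{proof}[Proof of \Cref{thm:pqc}]
We prove (i) and (ii) together.
In case (i), put $\tilde\rho=\rho$ and $\omega=\rho^2/P$.
In case (ii), put $\tilde\rho=Q\rho Q^\dagger$ and $\omega=I/d$.
In both cases, $\omega=\E[\tilde\rho^2]/P$.
Let $Y=U^\dagger$, and let $\mathcal V$ be the set of all $e^{i\varphi}V(\vec\theta)$ with $\varphi\in\mathbb{R}$ and $\norm{\vec\theta-\vec\theta_0}_2\leq R$.
For $W\in\mathcal V$, define
\begin{align}
X_W=\sqrt{d/P}\,\re\Tr(W\tilde\rho Y),\qquad Z_W=\re\Tr(GW\sqrt\omega),
\end{align}
with $G$ independent of $U$ and $Q$.
The expected fidelity at $\vec\theta_0$ is $P/d$ by \Cref{eq:design}. Hence,
\[
\frac dP\,\E\Lambda_\alpha^{\mathrm{PQC}}=\E\max_{\mathcal V}X_W^2-1,\qquad w(\omega)=\E\max_{\mathcal V}Z_W^2-1,
\]
and we have to show that the two expected maxima differ by $\cO(\eta)$.

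\emph{Discretization:}
A telescoping sum gives $\norm{V(\vec\theta)-V(\vec\theta')}_\infty\leq\frac{\sqrt p}{2}\norm{\vec\theta-\vec\theta'}_2$.
The parameter ball has a $(d^{-3}/\sqrt p)$-net with at most $(1+2R\sqrt p\,d^3)^p$ points.
Combining it with $8d^3$ equally spaced phases yields a $d^{-3}$-net $W_1,\dots,W_N$ of $\mathcal V$ in the operator norm.
This net is closed under negation, and $\ln N\in\cO(m)$.

Both $X_W$ and $Z_W$ are real-linear in $W$.
They satisfy $|X_W|\leq d\norm{W}_\infty$, because $P\geq1/d$, and $|Z_W|\leq\norm{G}_F\norm{W}_\infty$, where $\E\norm{G}_F^2=d^2$.
Passing to the net therefore changes each expected maximum by at most $2/d\in\cO(\eta)$.

From now on, $X,Z\in\mathbb{R}^N$ denote the vectors of values on the net.
Given $Q$, each $X_a$ is a $\sqrt d$-Lipschitz function of $Y$ with mean zero.
The vector $Z$ is centered Gaussian with covariance $\Sigma_{ab}=\frac12\re\Tr(W_a\omega W_b^\dagger)$, so each $Z_a$ has variance $1/2$.
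By \Cref{eq:max} and the corresponding Gaussian bound,
\begin{align}\label{eq:moments}
\E\norm{X}_\infty^2+\E\norm{Z}_\infty^2\in\cO(m).
\end{align}

\emph{Integration by parts:}
Let $J_1,\dots,J_{d^2}$ be a Frobenius-orthonormal basis of the Hermitian matrices, so that $\sum_\nu J_\nu^2=dI$.
Define $D_\nu f(Y)=\frac{d}{dt}f(Ye^{itJ_\nu})\big|_{t=0}$.
Invariance of the Haar measure gives $\E[f_1D_\nu f_2]=-\E[f_2D_\nu f_1]$ for smooth $f_1,f_2$.
With $M_a=\sqrt{d/P}\,W_a\tilde\rho Y$ and $\im M=(M-M^\dagger)/(2i)$, we have
\[
D_\nu X_a=-\Tr(J_\nu\im M_a),\qquad\sum_\nu D_\nu^2X_a=-dX_a .
\]
For smooth $h:\mathbb{R}^N\to\mathbb{R}$, it follows by the chain rule that
\begin{align}\label{eq:stein}
\E[X_ah(X)]=\frac1d\sum_\nu\E\left[D_\nu X_a\cdot D_\nu(h(X))\right]=\sum_b\E\left[\tau_{ab}\,\partial_bh(X)\right],
\end{align}
where $\tau_{ab}=\frac1d\Tr(\im M_a\im M_b)$.
Expanding this product gives
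\begin{align}
\tau_{ab}=\frac{1}{2d}\re\Tr\left(M_aM_b^\dagger-M_aM_b\right)=\frac{\re\Tr(W_a\tilde\rho^2W_b^\dagger)}{2P}-\frac{\re\Tr(W_a\tilde\rho YW_b\tilde\rho Y)}{2P}.
\end{align}
In case (i), the first term equals $\Sigma_{ab}$.
In case (ii), it has mean $\Sigma_{ab}$ and is $1$-Lipschitz in $Q$, because $\norm{\rho^2}_1=P$.
Given $Q$, the second term has mean zero, because it changes sign under $Y\mapsto iY$.
It is $1$-Lipschitz in $Y$, because $\norm{W_a\tilde\rho}_F\norm{W_b\tilde\rho}_F=P$.
By \Cref{eq:max}, the deviation $\Delta=\max_{a,b}|\tau_{ab}-\Sigma_{ab}|$ thus satisfies
\begin{align}\label{eq:Delta}
\E\Delta^2\in\cO(m/d).
\end{align}

\emph{Interpolation:}
Let $\mu=(md)^{1/4}$, $S(x)=\mu^{-1}\ln\sum_ae^{\mu x_a}$, and $f=S^2$.
Then
\[
\max_ax_a\leq S(x)\leq\max_ax_a+\mu^{-1}\ln N .
\]
Since the net is closed under negation, $\max_aX_a=\norm{X}_\infty$ and $\max_aZ_a=\norm{Z}_\infty$.
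By \Cref{eq:moments} and $m\leq d$, the differences $\E f(X)-\E\norm{X}_\infty^2$ and $\E f(Z)-\E\norm{Z}_\infty^2$ are therefore both
\begin{align}
\cO\left(m^{3/2}/\mu+m^2/\mu^2\right)=\cO(\eta).
\end{align}

The derivatives $\pi_a=\partial_aS$ form a probability vector, and $\partial_a\partial_bS=\mu(\pi_a\delta_{ab}-\pi_a\pi_b)$.
Consequently, $\sum_{a,b}|\partial_a\partial_bf|\leq2+4\mu|S|$.
For $u\in(0,1)$, let $\xi_u=\sqrt u\,X+\sqrt{1-u}\,Z$.
We apply \Cref{eq:stein} to $X$ and Gaussian integration by parts to $Z$, and obtain
\begin{align}
\frac{d}{du}\E f(\xi_u)=\frac12\sum_{a,b}\E\left[(\tau_{ab}-\Sigma_{ab})\,\partial_a\partial_bf(\xi_u)\right].
\end{align}
The modulus of the right-hand side is at most $\E[\Delta(1+2\mu|S(\xi_u)|)]$, and $|S(\xi_u)|\leq\norm{X}_\infty+\norm{Z}_\infty+\mu^{-1}\ln N$.
We integrate over $u$ and use the Cauchy--Schwarz inequality with \Cref{eq:moments,eq:Delta}. This gives
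\begin{align}
|\E f(X)-\E f(Z)|\in\cO\left(\sqrt{m/d}\,\left(1+\mu\sqrt m+m\right)\right)=\cO(\eta),
\end{align}
which completes the proof of (i) and (ii).

\emph{Size of the leading term:}
Let $H_j$ be a Pauli string other than the identity, and put $\phi=\min\{R,\pi\}/2$.
Obtain $\vec\theta_1$ from $\vec\theta_0$ by adding $2\phi$ to the $j$-th parameter.
The variables $z_i=\Tr(GV(\vec\theta_i))/\sqrt d$ for $i=0,1$ are jointly complex Gaussian with unit variances.
Their correlation is $\Tr(e^{-i\phi H_j})/d=\cos\phi$.
They can thus be represented as $\cos(\phi/2)\zeta_1\pm\sin(\phi/2)\zeta_2$ with independent standard complex Gaussians $\zeta_1,\zeta_2$.
Then $|z_0|^2-|z_1|^2=2\sin(\phi)\re(\zeta_1\overline{\zeta_2})$, and $\E|\re(\zeta_1\overline{\zeta_2})|=\E|\zeta_1|\,\E|\re\zeta_2|=1/2$.
Therefore,
\begin{align}
w(I/d)\geq\E\max\{|z_0|^2,|z_1|^2\}-1=\frac12\E\left||z_0|^2-|z_1|^2\right|=\frac{\sin\phi}{2}\geq\frac{\min\{R,\pi\}}{2\pi}.
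\end{align}
\Cref{eq:pqcratio} follows by dividing statement (ii) for $\ket{\alpha}$ by statement (ii) for $\ket{\psi}$, whose purity is one.
\end{proof}

\end{document}
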